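\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newtheorem{mydef}{Definition}
\newtheorem{mylmm}{Lemma}
\newtheorem{mythm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Arimoto Bottleneck Problems of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a binary random variable $X$ and its image $Y$ under a binary symmetric channel, we determine the set of pairs of Arimoto conditional entropies $(H_\beta(X|W),H_\beta(Y|W))$ with $W\to X\to Y$, for every order $\beta\in(0,\infty)$ and every distribution of $X$. Hsu, Asoodeh, Salamatian, and Calmon found this set for $\beta=1$ and $\beta\ge2$. We show that (i) Mrs.\ Gerber's Lemma keeps its classical form exactly for $\beta\le3/2$, which is the sharp version of a conjecture of Hirche, (ii) Mr.\ Gerber's Lemma keeps its form exactly for $\beta\le\beta^*\approx1.578$, where $(\beta^*+1)2^{1/\beta^*}=4$, and (iii) for $3/2<\beta<2$ new extremal mappings appear, all of which we identify. The results allow side information about the noise, and hence give the optimal bounds on the Arimoto entropy of a sum of two bits at every order. For $\beta\le3/2$ and $\beta\ge2$, we also extend both lemmas to asymmetric binary channels.
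\end{abstract}

\section{Introduction}
The Information Bottleneck (IB) and the Privacy Funnel (PF) ask how much, and how little, a representation $W$ of $X$ can reveal about a correlated variable $Y$ once its information about $X$ is prescribed. Hsu \textit{et al.} \cite{hsu} posed both problems for general information measures, among them the Arimoto conditional entropy
\begin{equation}
H_\beta(X|W)\triangleq\frac{\beta}{1-\beta}\log\sum_wP_W(w)\,\|P_{X|W=w}\|_\beta,
\end{equation}
where $H_1$ is the Shannon conditional entropy (see also \cite{ac}). In this case, solving the IB and the PF amounts to finding the two boundaries of
\begin{equation}\label{eq:set}
\Big\{\big(H_\beta(X|W),H_\beta(Y|W)\big):~W\to X\to Y\Big\}.
\end{equation}

Suppose that $P_{Y|X}$ is a binary symmetric channel (BSC). For $\beta=1$, the IB is solved by Mrs.\ Gerber's Lemma \cite{wz,ww} and the PF by Mr.\ Gerber's Lemma \cite[Theorem 2]{hsu}. For $\beta\ge2$, the same two families of mappings are extremal, with their roles exchanged \cite[Theorems 3 and 4]{hsu}.

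Other orders have been studied in the theory of information combining, through the convexity of Mrs.\ Gerber's function. Alsan \cite[Lemma 5]{alsan} proved convexity for $\beta<1$, in the language of Gallager's $E_0$. Hirche \cite{hirche} found numerically that the function is neither convex nor concave for $\beta\in(1.58,1.97)$. He conjectured that it is convex for $\beta<1$, which is Alsan's lemma, and concave for $1<\beta\le\hat\beta$ with some $\hat\beta\in(1,1.5783)$ \cite[Conjecture IV.6]{hirche}. Rioul and B\'eguinot \cite{rb} gave a general convexity criterion in terms of an elasticity, restated in \cite[Lemma 1]{rr}.\footnote{According to \cite{rr}, the chapter \cite{rb} also covers some R\'enyi extensions. We have not been able to consult it, and it may overlap with the convexity statement in part 1 of Theorem~\ref{thm:crit}.} Arguments of this kind do not describe \eqref{eq:set} at orders where convexity and concavity both fail.

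We characterize \eqref{eq:set} at all orders, including those. Our starting point is the dual approach of Witsenhausen and Wyner \cite{ww}, as developed in \cite{hsu}. We study the ratio of the second derivatives of the output and input functionals. Tang and Chen \cite{tc} showed that for Shannon entropy this ratio is concave, and deduced that a binary $W$ is optimal in the IB of a binary source. Our main technical result is that for Arimoto entropy the ratio is a unimodal function of the absolute bias, and remains so after averaging over the crossover probability. The averaged statement lets us optimize over the side information of both summands of $X_1\oplus X_2$.

Section~\ref{sec:GP} reduces \eqref{eq:set} to a moment problem and states the unimodality theorem. Section~\ref{sec:MGL} gives the two boundaries and the critical orders, and Section~\ref{sec:GEN} treats information combining and asymmetric channels.

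\section{Geometric Properties}\label{sec:GP}
\subsection{Notation}
All random variables have finite alphabets, logarithms are natural, and $\beta\in(0,\infty)$ is fixed. The distribution $(\frac{1+t}2,\frac{1-t}2)$ is said to have \emph{bias} $t\in[-1,1]$. Let $k(t)$ be its $\ell^\beta$-norm, or its entropy if $\beta=1$, and put
\begin{equation}
f(t)\triangleq\frac{k(t)-k(0)}{k(1)-k(0)}.
\end{equation}
With $t=\tanh u$, two differentiations give
\begin{equation}\label{eq:f2}
f''(t)=\frac{C\cosh^3u}{(\cosh\beta u)^{2-1/\beta}},\qquad C=\frac{\beta-1}{2^{1-1/\beta}-1}>0,
\end{equation}
where $C=1/\log2$ if $\beta=1$. Thus $f$ is even and strictly convex, and is an increasing bijection of $[0,1]$. We write $t_x\triangleq f^{-1}(x)\in[0,1]$.

For binary $X$, let $T\triangleq|1-2P_{X|W}(1|W)|$ and $J(X|W)\triangleq\E f(T)$. If $J(X|W)=x$, then
\begin{equation}\label{eq:scale}
H_\beta(X|W)=\frac{\beta}{1-\beta}\log\big(x+(1-x)2^{1/\beta-1}\big),
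\end{equation}
or $(1-x)\log2$ if $\beta=1$. This is strictly decreasing in $x$ at every order, so we may work with $J$ in place of $H_\beta$.

\subsection{Geometry of the Achievable Set}
Let $\Pr(X=1)=q\in(0,\frac12]$ and $\theta\triangleq1-2q$. Let $Y=X\oplus Z$, where the noise $Z$ comes with side information $V$, and $(Z,V)$ is independent of $(X,W)$. Define
\begin{equation}
S\triangleq|1-2P_{Z|V}(1|V)|,\qquad g(t)\triangleq\E f(St).
\end{equation}
Biases multiply when independent bits are added, so $J(Y|W,V)=\E g(T)$. The BSC with crossover probability $\delta\in(0,\frac12)$ is the case of constant $V$, with $S=\rho\triangleq1-2\delta$. We assume $\Pr(0<S<1)>0$, since otherwise $g$ is a multiple of $f$ and the achievable set is a segment.

The signed posterior bias can have any finitely supported law on $[-1,1]$ with mean $\theta$. Hence $\E T\ge\theta$. Conversely, any $T\in[0,1]$ with $\E T\ge\theta$ is realized by attaching an independent sign of suitable mean. The set of pairs $(J(X|W),J(Y|W,V))$ is therefore convex, with lower and upper boundaries
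\begin{align}
L(\theta,x)&\triangleq\min\{\E g(T):\E f(T)=x,\ \E T\ge\theta\},\label{eq:L}\\
U(\theta,x)&\triangleq\max\{\E g(T):\E f(T)=x,\ \E T\ge\theta\},\label{eq:U}
\end{align}
for $f(\theta)\le x\le1$. The extrema are attained, by compactness and Carath\'eodory's theorem. At the two endpoints, the only feasible choices are $T\equiv\theta$ and $T\equiv1$. We thus take $f(\theta)<x<1$ from now on.

\subsection{Dual Formulations}
We use the supporting hyperplane argument of \cite{ww} in the following form.

\begin{mylmm}\label{lm:dual}
There are $\lambda,c\in\mathbb R$ and $\mu\ge0$ such that $\psi(t)\triangleq g(t)-\lambda f(t)-\mu t-c\ge0$ on $[0,1]$, and every minimizer in \eqref{eq:L} satisfies $\psi(T)=0$ and $\mu(\E T-\theta)=0$. The same holds for the maximizers in \eqref{eq:U}, with $\psi(t)\triangleq g(t)-\lambda f(t)+\mu t-c\le0$.
\end{mylmm}
\begin{proof}
Allow any real $\theta$ in \eqref{eq:L}. On the convex set $\{0\le x\le1,\ \theta\le t_x\}$, the function $L$ is finite, convex, and non-decreasing in $\theta$. Our point is interior, so $L$ has a subgradient $(\mu,\lambda)$ there with $\mu\ge0$. Then
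\[
g(t)\ge L(t,f(t))\ge L(\theta,x)+\mu(t-\theta)+\lambda(f(t)-x),
\]
which is $\psi\ge0$ with $c=L(\theta,x)-\mu\theta-\lambda x$. A minimizer has $0\le\E\psi(T)=-\mu(\E T-\theta)\le0$. For \eqref{eq:U}, replace $g$ by $-g$.
\end{proof}

\subsection{Curvature Ratio}
In both cases $\psi''=(R-\lambda)f''$, where $R\triangleq g''/f''$. The shape of $R$ therefore controls the zeros of $\psi$.

\begin{mydef}[Unimodality]
A continuous function on an interval is \emph{unimodal} with \emph{mode} $m$ if it is strictly increasing to the left of $m$ and strictly decreasing to the right of $m$. The mode may be an endpoint, even if the interval is open.
\end{mydef}

\begin{mythm}[Curvature Ratio]\label{thm:R}
For every $\beta$ and $S$, the function $R$ is unimodal on $(0,1)$. Its mode satisfies $m=0$ if $\beta\le\frac32$, $0<m<1$ if $\frac32<\beta<2$, and $m=1$ if $\beta\ge2$.
\end{mythm}
\begin{proof}
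Given in Appendix~\ref{app:R}.
\end{proof}

The boundaries will be expressed through the two ratios
\begin{align}
\sigma(t)&\triangleq\frac{g(1)-g(t)}{1-f(t)},\\
\Pi_a(b)&\triangleq\frac{g(b)-g(a)-g'(a)(b-a)}{f(b)-f(a)-f'(a)(b-a)},
\end{align}
defined for $0\le t<1$ and $0\le a<b\le1$. Since $f'(0)=g'(0)=0$, each arises from $R$ by averaging twice, and averaging preserves unimodality (Lemma~\ref{lm:avg} in the Appendix). Let $\tau$ be the mode of $\sigma$, let $b(a)$ be the mode of $\Pi_a$, and let $b_0\triangleq b(0)$ be the mode of $g/f$. Lemma~\ref{lm:avg} also gives the following facts:
\begin{itemize}
\item $g'/f'$ is unimodal, with a mode $m_1$ such that $m\le m_1\le b_0$ and $\tau\le m_1$;
\item $b(a)\ge m$ if $a<m$, and $b(a)=a$ if $a\ge m$;
\item if $m\in\{0,1\}$, then $\tau=m_1=b_0=m$.
\end{itemize}

\section{Mrs.\ and Mr.\ Gerber's Lemmas of Every Order}\label{sec:MGL}
\subsection{Arimoto Privacy Funnel}
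Let $a_x$ be the smallest $t\in[0,t_x]$ that satisfies
\begin{equation}\label{eq:ax}
(1-x)(1-t)\le(1-\theta)(1-f(t)).
\end{equation}
It exists, because \eqref{eq:ax} holds at $t=t_x$.

\begin{mythm}[Lower Boundary]\label{thm:L}
For every $\beta$, $q$, and $S$,
\begin{equation}
L(\theta,x)=g(1)-(1-x)\,\sigma(t^*),
\end{equation}
where $t^*$ is the median of $a_x$, $\tau$, and $t_x$. The optimal law of $T$ is unique. It has mass $\frac{1-x}{1-f(t^*)}$ at $t^*$ and the rest at $1$.
\end{mythm}
\begin{proof}
Given in Appendix~\ref{app:L}.
\end{proof}

An optimal privacy mapping thus either discloses $X$ or leaves a posterior of one fixed absolute bias.

\subsection{Arimoto Bottleneck}
The upper boundary has up to three pieces.

\begin{mythm}[Upper Boundary]\label{thm:U}
For every $\beta$, $q$, and $S$, the optimal law of $T$ in \eqref{eq:U} is unique, and is as follows.
\begin{enumerate}
\item If $x\ge f(b_0)$, then $T\equiv t_x$ and $U(\theta,x)=g(t_x)$.
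\item If $x<f(b_0)$ and $xb_0\ge\theta f(b_0)$, then $T\in\{0,b_0\}$ and
\begin{equation}
U(\theta,x)=x\,g(b_0)/f(b_0).
\end{equation}
\item Otherwise, exactly one $a\in(0,m)$ satisfies $a<\theta<b(a)$ and
\begin{equation}\label{eq:a}
\omega f(a)+(1-\omega)f(b(a))=x,\quad\omega\triangleq\frac{b(a)-\theta}{b(a)-a}.
\end{equation}
Then $T\in\{a,b(a)\}$ and
\begin{equation}
U(\theta,x)=\omega g(a)+(1-\omega)g(b(a)).
\end{equation}
\end{enumerate}
\end{mythm}
\begin{proof}
Given in Appendix~\ref{app:U}.
\end{proof}

In the first case $P_{X|W}$ is a BSC. In the second, $W$ has an additional erasure symbol. In the third, $W$ is binary and both posteriors favor $X=0$. All three cases occur when $0<\theta<b_0<1$. For $\frac32<\beta<2$, every BSC with small enough $\delta$ has $0<b_0<1$ (Appendix~\ref{app:comb}).

\subsection{Critical Orders}
In our coordinates, the formulas of Mrs.\ and Mr.\ Gerber's Lemmas read, respectively,
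\[
\mathsf G_1(x)\triangleq g(t_x),\qquad\mathsf G_2(\theta,x)\triangleq g(1)-(1-x)\sigma(a_x).
\]
For $\beta\ge2$ we have $\tau=b(a)=1$, so $L=\mathsf G_1$ and $U=\mathsf G_2$. For the BSC, this recovers \cite[Theorems 3 and 4]{hsu}. For $\beta\le\frac32$ we have $\tau=b_0=0$, so $U=\mathsf G_1$ and $L=\mathsf G_2$, as in the Shannon case. These last two identities break down at different orders.

\begin{mythm}[Critical Orders]\label{thm:crit}
Consider a BSC with $\rho\in(0,1)$.
\begin{enumerate}
\item $\mathsf G_1$ is concave on $[0,1]$ if and only if $\beta\le\frac32$, and convex if and only if $\beta\ge2$. Accordingly, $U=\mathsf G_1$ for all $q$ and $x$ if and only if $\beta\le\frac32$, and $L=\mathsf G_1$ for all $q$ and $x$ if and only if $\beta\ge2$.
\item $L=\mathsf G_2$ for all $q$ and $x$ if and only if $f(\rho)\le\rho^2$. This holds for every $\rho$ if and only if $\beta\le\beta^*$, where $\beta^*\approx1.578$ is the unique root in $(1,\infty)$ of
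\begin{equation}
(\beta+1)\,2^{1/\beta}=4.
\end{equation}
\end{enumerate}
\end{mythm}
\begin{proof}
Given in Appendix~\ref{app:crit}.
\end{proof}

The function in \cite[Conjecture IV.6]{hirche} is $\mathsf G_1$ with both axes rescaled from $f$ to $k$. This affine rescaling is increasing for $\beta>1$ and decreasing for $\beta<1$. The conjecture is therefore true, and the largest admissible $\hat\beta$ is $\frac32$. The value near $1.578$ observed numerically in \cite{hirche} matches the threshold of Mr.\ Gerber's Lemma instead.

\section{Generalizing the Channel}\label{sec:GEN}
\subsection{Information Combining}
We now let the side information of both summands vary. The known bounds, attained by two BSCs or by two erasure channels \cite{alsan,hirche}, rest on the convexity or concavity of $\mathsf G_1$. The next result needs neither.

\begin{mythm}[Information Combining]\label{thm:comb}
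Let $(X_1,W_1)$ and $(X_2,W_2)$ range over independent pairs with uniform bits $X_i$, $J(X_1|W_1)=x$, and $J(X_2|W_2)=y$, where $0<y\le x<1$. For every $\beta$, the minimum of $J(X_1\oplus X_2|W_1,W_2)$ is
\begin{equation}\label{eq:cmin}
xy+(1-x)(1-y)\min_{\substack{0\le s\le t_x\\0\le t\le t_y}}\frac{f(st)-f(s)f(t)}{(1-f(s))(1-f(t))},
\end{equation}
and the maximum is
\begin{equation}\label{eq:cmax}
xy\max_{\substack{t_x\le s\le1\\t_y\le t\le1}}\frac{f(st)}{f(s)f(t)}.
\end{equation}
The minimum equals the erasure value $xy$ for all $x,y$ if and only if $\beta\le\beta^*$.

For $\frac32<\beta<2$, let $\mathcal E(t)\triangleq tf'(t)/f(t)$. The equation $\mathcal E(t^2)=\mathcal E(t)$ has a unique root $t^\circ\in(0,1)$, and \eqref{eq:cmax} is attained at
\begin{equation}
s=\max\{t_x,t^\circ\},\qquad t=\max\{t_y,b_0\},
\end{equation}
where $b_0$ is computed for the BSC with $\rho=s$.
\end{mythm}
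\begin{proof}
Given in Appendix~\ref{app:comb}.
\end{proof}

In particular, for $\frac32<\beta<2$ and $x<f(t^\circ)$, the maximum is $xy\,f((t^\circ)^2)/f(t^\circ)^2$. It is attained by two channels that have both errors and erasures.

\subsection{Asymmetric Channels}
Finally, let $P_{Y|X}$ be a binary channel with crossover probabilities $\delta_0=P_{Y|X}(1|0)$ and $\delta_1=P_{Y|X}(0|1)$. Excluding noiseless and useless channels, we may label the outputs so that $\rho\triangleq1-\delta_0-\delta_1\in(0,1)$. The channel maps the signed bias $t$ to $\rho t+d$, where $d\triangleq\delta_1-\delta_0$ and $\rho+|d|\le1$.

In this subsection, $g(t)\triangleq f(\rho t+d)$ on $[-1,1]$, $R\triangleq g''/f''$, and $q\in(0,1)$. Let $\ell$ be the affine function that agrees with $g$ at $\pm1$. Let $\mathcal I$ be the set of $t\in(-1,1)$ for which $(1-x)(1\pm t)\le(1\pm\theta)(1-f(t))$ holds with both signs.

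\begin{mythm}[Asymmetric Channels]\label{thm:asym}
Let either $\beta\le\frac32$ and $\epsilon=1$, or $\beta\ge2$ and $\epsilon=-1$. Then $\epsilon R$ is unimodal on $(-1,1)$. Subject to $J(X|W)=x$, the maximum of $\epsilon J(Y|W)$ is attained by a binary $W$, and the minimum equals
\begin{equation}\label{eq:asym}
\epsilon\,\ell(\theta)-(1-x)\max_{t\in\mathcal I}\ \epsilon\,\frac{\ell(t)-g(t)}{1-f(t)}.
\end{equation}
\end{mythm}
\begin{proof}
Given in Appendix~\ref{app:asym}.
\end{proof}

At $\beta=1$, the statements about $R$ and binary $W$ follow from \cite{tc}. The range of orders cannot be enlarged. Indeed, take $\frac32<\beta<2$, a BSC, and $q=\frac12$. The optimal law in Theorem~\ref{thm:U} needs three symbols whenever $x<f(b_0)$. The one in Theorem~\ref{thm:L} needs at least three for all but at most one $x>f(\tau)$, and $\tau\le m_1<1$ by Appendix~\ref{app:crit}. Thus neither boundary is traced by binary $W$.

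\section{Final Remarks}
We determined the Arimoto IB and PF of the BSC, and the optimal combining bounds for a sum of two bits, at every order. Outside the interval $(\frac32,2)$, the structure of the solution carries over to all binary-input binary-output channels. We have not treated asymmetric channels with $\frac32<\beta<2$, or the use of different orders for $X$ and $Y$.

\appendix
\subsection{Lemma~\ref{lm:avg}}
The following is a known l'Hospital-type rule for monotonicity (cf.\ \cite{pinelis}). We include its short proof.

\begin{mylmm}\label{lm:avg}
Let $A,B$ be continuous on $[a,b)$ and $C^1$ on $(a,b)$, with $B'>0$. Suppose that $r=A'/B'$ is unimodal with mode $m$. Then
\[
M(t)=\frac{A(t)-A(a)}{B(t)-B(a)}
\]
is unimodal. Its mode is at least $m$, and equals $a$ if $m=a$. The mirror statement holds for differences taken from the endpoint $b$.
\end{mylmm}
\begin{proof}
$M'(t)$ has the sign of $I(t)=\int_a^t(r(t)-r(v))\,dB(v)$. If $m=a$, then $I<0$. Otherwise $I>0$ up to $m$, while for $m\le t<t'$,
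\begin{align*}
I(t')-I(t)={}&(r(t')-r(t))(B(t)-B(a))\\
&+\int_t^{t'}(r(t')-r(v))\,dB(v)<0.
\end{align*}
So $I$ has at most one zero, where it turns negative. The mirror statement follows by reflection.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:R} (Curvature Ratio)}\label{app:R}
Write $t=\tanh u$, $\chi=\tanh\beta u$, $\gamma=2\beta-1$, and $D=t\frac{d}{dt}=\frac12\sinh2u\,\frac{d}{du}$. By \eqref{eq:f2},
\begin{equation}\label{eq:Lam}
\Lambda(t)\triangleq D\log f''(t)=\frac{t(3t-\gamma\chi)}{1-t^2}.
\end{equation}

\emph{Step 1: the shape of $\Lambda$.} We have $\Lambda=3\sinh^2u-\frac\gamma2\chi\sinh2u$. Differentiating,
\begin{equation}\label{eq:DLam}
D\Lambda=\frac{t^2}{(1-t^2)^2}\,B(u),
\end{equation}
where $B(u)=6-\gamma\big(2\chi\coth2u+\beta/\cosh^2\beta u\big)$. A second differentiation gives
\[
B'(u)=\frac{2\beta\gamma}{\cosh^2\beta u}\left[\frac{\sinh2\beta u}{\beta\sinh^22u}+\beta\tanh\beta u-\coth2u\right].
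\]
For each $u>0$, the bracket is strictly increasing in $\beta$ and vanishes at $\beta=1$. Hence $B$ is monotone for every $\beta$, and strictly increasing for $\beta>1$. Its limits are
\[
B(0^+)=2(3-2\beta)(1+\beta),\qquad B(\infty)=4(2-\beta).
\]
Thus $\Lambda$, which starts from $\Lambda(0)=0$, is strictly increasing if $\beta\le\frac32$ and strictly decreasing if $\beta\ge2$. If $\frac32<\beta<2$, it decreases strictly up to some $t_0\in(0,1)$ and then increases strictly to $+\infty$.

\emph{Step 2: the monotone cases.} We have $R(t)=\E[S^2f''(St)]/f''(t)$. The values $S=0$ and $S=1$ contribute only a constant, so we may assume $0<S<1$. Let $\E_t$ denote expectation under the law proportional to $P_S(s)s^2f''(st)$. Then
\begin{equation}\label{eq:DR}
D\log R(t)=\E_t\Lambda(St)-\Lambda(t).
\end{equation}
By Step 1, this is negative if $\beta\le\frac32$ and positive if $\beta\ge2$.

\emph{Step 3: the case $\frac32<\beta<2$.} Now \eqref{eq:DR} is positive on $(0,t_0]$. Also $R(t)\to0$ as $t\to1$, because $f''(t)\to\infty$. So $R$ has a critical point, and all critical points lie in $(t_0,1)$. It suffices to show that $D^2\log R<0$ at each of them, since there can then be only one.

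Put $\eta=-\Lambda(t_0)>0$. From $\gamma<3$ and $\chi<\tanh2u=\frac{2t}{1+t^2}$ we get $\Lambda>-\frac{3t^2}{1+t^2}$. Hence $\eta<\frac32$. Define
\[
\Xi\triangleq D\Lambda+\Lambda(\Lambda+\eta).
\]
On $(0,t_0]$ we have $D\Lambda\le0$ and $-\eta\le\Lambda<0$, so $\Xi\le0=\Xi(t_0)$. On $(t_0,1)$, the function $B/(1-t^2)^2$ is positive and increasing, so \eqref{eq:DLam} gives $D^2\Lambda\ge2D\Lambda>0$. On that interval,
\[
D\Xi=D^2\Lambda+(2\Lambda+\eta)D\Lambda\ge(2-\eta)D\Lambda>0.
\]
Consequently, $\Xi(v)<\Xi(t)$ whenever $0<v<t$ and $t>t_0$.

Differentiating \eqref{eq:DR} yields
\[
D^2\log R(t)=\E_t(D\Lambda)(St)+\mathrm{Var}_t\,\Lambda(St)-D\Lambda(t).
\]
At a critical point $\E_t\Lambda(St)=\Lambda(t)$, so the right side equals $\E_t\Xi(St)-\Xi(t)<0$. \qed

\subsection{Proof of Theorem~\ref{thm:L} (Lower Boundary)}\label{app:L}
Take $\psi\ge0$ from Lemma~\ref{lm:dual}. By Theorem~\ref{thm:R}, $\psi$ is not constant on any interval, and $\psi''$ cannot take the signs $+,-,+$ at three increasing points.

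Suppose that $\psi$ has two zeros $0\le a<b<1$. Then $\psi'$ takes a positive value and later a negative value in $(a,b)$, and a positive value in $(b,1)$. Since $\psi'(0)=-\mu\le0$, the mean value theorem produces the forbidden signs of $\psi''$. So every minimizer is supported on $\{t,1\}$ for a single $t<1$.

The constraint $\E f(T)=x$ forces the mass at $t$ to be $\frac{1-x}{1-f(t)}$, which is at most $1$ exactly when $t\le t_x$. The constraint $\E T\ge\theta$ becomes \eqref{eq:ax}. As $\frac{1-f(t)}{1-t}$ is strictly increasing, this means $t\ge a_x$. The objective equals $g(1)-(1-x)\sigma(t)$, and the unimodal function $\sigma$ has the unique maximizer $t^*$ on $[a_x,t_x]$. \qed

\subsection{Proof of Theorem~\ref{thm:U} (Upper Boundary)}\label{app:U}
First drop the constraint $\E T\ge\theta$, and put $x_0=f(b_0)$. Since $\mathsf G_1'(f(t))=g'(t)/f'(t)$ and $m_1\le b_0$, the function $\mathsf G_1$ is strictly concave on $[x_0,1]$. If $x_0>0$, then $\mathsf G_1(y)/y$ has its unique maximum at $x_0$. If moreover $x_0<1$, this maximum equals $\mathsf G_1'(x_0)$. Replacing $\mathsf G_1$ by its chord on $[0,x_0]$ therefore gives a concave majorant, which meets $\mathsf G_1$ only on $\{0\}\cup[x_0,1]$.

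By Jensen's inequality, the relaxed problem has a unique optimal law. It is $T\equiv t_x$ if $x\ge x_0$, and otherwise has mass $x/x_0$ at $b_0$ and the rest at $0$. This law satisfies $\E T\ge\theta$ exactly in cases 1 and 2, which proves those cases.

In case 3, take $\psi\le0$ from Lemma~\ref{lm:dual}. If $\mu=0$, a maximizer would also solve the relaxed problem, whose only solution is infeasible. So $\mu>0$, and every maximizer has $\E T=\theta$. As $x>f(\theta)$, a maximizer is not constant, so $\psi$ has at least two zeros.

Let $a$ be the smallest zero. Since $\psi'(0)=\mu>0$ and $\psi\le0$, we have $0<a<1$, and hence $\psi'(a)=0$. For $b>a$, it follows that $\psi(b)$ is a positive multiple of $\Pi_a(b)-\lambda$. Any other zero thus maximizes $\Pi_a$, and equals $b(a)$. In particular $b(a)>a$, so $a<m$. The optimal law is therefore the unique law on $\{a,b(a)\}$ with mean $\theta$, and \eqref{eq:a} holds.

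Conversely, let $a\in(0,m)$ satisfy the conditions of case 3. Put $\lambda=\Pi_a(b(a))$, so that $\lambda>\Pi_a(a^+)=R(a)$. Let $\psi_a$ be $g-\lambda f$ minus its tangent line at $a$. Then $\psi_a\le0$ on $[a,1]$, with equality at $a$ and $b(a)$. On $[0,a]$ we have $R\le R(a)<\lambda$, so $\psi_a$ is concave there. This gives $\psi_a\le0$ on $[0,a]$ and $\psi_a'(0)\ge0$.

Thus $\psi_a=g-\lambda f+\mu t-c\le0$ on $[0,1]$ for some $\mu\ge0$ and $c$. Every feasible $T$ then has $\E g(T)\le\lambda x-\mu\theta+c$, with equality for the law in \eqref{eq:a}. That law is optimal, so $a$ is unique. \qed

\subsection{Proof of Theorem~\ref{thm:crit} (Critical Orders)}\label{app:crit}
\emph{Part 1.} $\mathsf G_1$ is strictly convex on $[0,f(m_1)]$ and strictly concave on $[f(m_1),1]$. We know that $m_1=0$ for $\beta\le\frac32$ and $m_1=1$ for $\beta\ge2$.

Let $\frac32<\beta<2$, so that $m_1\ge m>0$. The derivative of $g'/f'$ has the sign of $R-g'/f'$. As $t\to1$, we have $R\to0$, whereas $g'/f'$ has a positive limit because $f'(1)$ is finite for $\beta>1$. Hence $m_1<1$.

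For $q=\frac12$, $U$ is concave and $L$ is convex on all of $[0,1]$. So $U=\mathsf G_1$ requires $\beta\le\frac32$, and $L=\mathsf G_1$ requires $\beta\ge2$. The converses were noted before the theorem.

\emph{Part 2.} By Theorem~\ref{thm:L}, $L=\mathsf G_2$ for all $q$ and $x$ if and only if $\tau=0$; for necessity, take $q=\frac12$, where $a_x=0$. Next, $\tau=0$ means $\sigma\le\sigma(0)=f(\rho)$, that is,
\begin{equation}\label{eq:super}
f(\rho t)\ge f(\rho)f(t)\quad\text{for all }t\in[0,1].
\end{equation}
The ratio $f(\rho t)/f(t)=\Pi_0(t)$ is unimodal, with end values $\rho^2$ and $f(\rho)$. So \eqref{eq:super} is equivalent to $f(\rho)\le\rho^2$.

By Step 1 of Appendix~\ref{app:R}, $-f''$ is unimodal on $(0,1)$. Two applications of Lemma~\ref{lm:avg} show that $-f(t)/t^2$ is unimodal too. The end values of $f(t)/t^2$ are $C/2$ and $1$. Hence $f(\rho)\le\rho^2$ for all $\rho$ if and only if $C\le2$.

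For $\beta\le1$ this holds, because $f''$, and hence $f(t)/t^2$, is increasing. For $\beta>1$ it reads $(\beta+1)2^{1/\beta}\le4$. The left side equals $4$ at $\beta=1$ and is unbounded. Its derivative has the sign of $\beta^2-(\beta+1)\log2$, which changes once on $(1,\infty)$, from negative to positive. The condition is therefore $\beta\le\beta^*$. \qed

\subsection{Proof of Theorem~\ref{thm:comb} (Information Combining)}\label{app:comb}
We must optimize $\E f(ST)$ over independent $S,T\in[0,1]$ with $\E f(S)=x$ and $\E f(T)=y$. Start from any such pair. By Theorem~\ref{thm:L} with $\theta=0$, we can replace $T$ by a variable supported on some $\{t,1\}$ without increasing the objective. If $S\in\{0,1\}$, the objective does not depend on the law of $T$, and the replacement is again possible. Keeping the new $T$, we replace $S$ in the same way by a variable on some $\{s,1\}$.

The masses at $s$ and $t$ are $\frac{1-x}{1-f(s)}$ and $\frac{1-y}{1-f(t)}$, and exactly the pairs with $s\le t_x$ and $t\le t_y$ are feasible. Since $f(ST)-f(S)f(T)$ vanishes unless $(S,T)=(s,t)$, we obtain \eqref{eq:cmin}. The same argument with Theorem~\ref{thm:U} leads to the supports $\{0,s\}$ and $\{0,t\}$, and gives \eqref{eq:cmax}.

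The fraction in \eqref{eq:cmin} vanishes at $s=0$. So the minimum is always $xy$ exactly when \eqref{eq:super} holds for every $\rho$, that is, when $\beta\le\beta^*$.

Now let $\frac32<\beta<2$. We have
\[
\frac{(tf'')'}{f''}=1+\Lambda,\qquad\frac{(tf')'}{f'}=1+\frac{tf''}{f'}.
\]
Two applications of Lemma~\ref{lm:avg} show that $-\mathcal E$ is unimodal, with a mode $n\ge t_0>0$. Moreover, $D\mathcal E=\mathcal E\,(1+tf''/f'-\mathcal E)$ is positive near $1$, where $f''$ diverges and $f'$ is bounded. Hence $n<1$. For a BSC with $\rho>n$, this gives $D\log\Pi_0(1)=\mathcal E(\rho)-\mathcal E(1)<0$. Thus $0<m\le b_0<1$, as claimed after Theorem~\ref{thm:U}.

The difference $\mathcal E(t)-\mathcal E(t^2)$ is negative for $t\le n$, positive for $\sqrt n\le t<1$, and strictly increasing in between. So it has a unique zero $t^\circ$ in $(0,1)$.

The ratio in \eqref{eq:cmax} equals $1$ if $s=1$ or $t=1$. Its logarithm is $\int_t^1(\mathcal E(v)-\mathcal E(sv))\frac{dv}v$, which is positive if $s,t<1$ and $st>n$. A maximizer therefore has $s,t<1$. The first-order conditions are
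\begin{align*}
\mathcal E(st)&\le\mathcal E(s),\quad\text{with equality if }s>t_x,\\
\mathcal E(st)&\le\mathcal E(t),\quad\text{with equality if }t>t_y.
\end{align*}
They force $s,t>n$, where $\mathcal E$ is strictly increasing.

Either $t=t_y\le t_x\le s$, or $\mathcal E(t)=\mathcal E(st)\le\mathcal E(s)$. In both cases $t\le s$. Then $st\le s^2<s$, so $\mathcal E(s^2)\le\max\{\mathcal E(st),\mathcal E(s)\}=\mathcal E(s)$, and $s\ge t^\circ$. If $s>t_x$, then $\mathcal E(s)=\mathcal E(st)\le\mathcal E(t)$, so $t=s$ and $s=t^\circ$. Thus $s=\max\{t_x,t^\circ\}$. For this $s$, the ratio is unimodal in $t$ with mode $b_0$, which gives $t=\max\{t_y,b_0\}$. \qed

\subsection{Proof of Theorem~\ref{thm:asym} (Asymmetric Channels)}\label{app:asym}
Keep $u$, $\chi$, and $\gamma$ from Appendix~\ref{app:R}, and put $P=1-t^2$, $Q=1-\chi^2$, and $N=3t-\gamma\chi$. By \eqref{eq:Lam} and Step 1 there, $(\log f'')'=N/P$ is odd and has the sign $\epsilon$ on $(0,1)$. On that interval, let $F\triangleq P/|N|$. Subscripts denote derivatives in $u$, so that
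\[
N_u=3P-\gamma\beta Q,\qquad N_{uu}=-6tP+2\gamma\beta^2\chi Q.
\]

\emph{Step 1: $F(t)/(1+t)$ is strictly decreasing.} Its reciprocal is $|N|/(1-t)$. If $\beta\le\frac12$ or $1\le\beta\le\frac32$, then $N_u>0$, and the claim is clear. Otherwise, let $\xi=\frac{1-\chi}{1-t}$. We have $(\log\xi)_u=1+t-\beta(1+\chi)$, so $\xi$ is strictly increasing for $\beta<1$ and strictly decreasing for $\beta>1$. The claim now follows from
\[
\frac{|N|}{1-t}=\begin{cases}\frac{(3-\gamma)t}{1-t}+\gamma(\xi-1),&\frac12<\beta<1,\\[3pt]\frac{(\gamma-3)\chi}{1-t}+3(1-\xi),&\beta\ge2.\end{cases}
\]

\emph{Step 2: $F'$ is unimodal.} Using $\frac d{dt}=\frac1P\frac d{du}$, we find $F'=-\epsilon(N_u+2tN)/N^2$ and
\[
F''=\frac{2}{P|N|^3}\Big[N_u^2+N\big(tN_u-\tfrac12N_{uu}-PN\big)\Big].
\]
The bracket expands to
\[
(9-\gamma^2\chi^2)P+\gamma^2\beta^2Q-\gamma\beta Q\big(3+3P+(\beta+1)t\chi\big).
\]
Now $9-\gamma^2=4(2-\beta)(\beta+1)$, $\gamma-3\beta=-(\beta+1)$, and $\gamma\beta-3=(2\beta-3)(\beta+1)$. Hence the bracket equals $(\beta+1)Q\,\Omega$, where
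\begin{align}
\Omega&=4(2-\beta)\tfrac PQ+\gamma\beta(2\beta-3)-\gamma(P+\beta t\chi)\label{eq:O1}\\
&=(3-2\beta)\big(3\tfrac PQ-\gamma\beta\big)+\gamma t\chi\Big(\tfrac{\sinh2\beta u}{\sinh2u}-\beta\Big).\label{eq:O2}
\end{align}
The ratios $\frac PQ=\frac{\cosh^2\beta u}{\cosh^2u}$ and $\frac{\sinh2\beta u}{\sinh2u}$ start from $1$ and $\beta$, respectively. Both increase strictly if $\beta>1$ and decrease strictly if $\beta<1$. There are five cases:
\begin{enumerate}
\item If $\beta\le\frac12$, then $\gamma\le0$, and $\Omega>0$ by \eqref{eq:O1}.
\item If $\frac12<\beta<1$, both terms of \eqref{eq:O2} are strictly decreasing.
\item If $1\le\beta\le\frac32$, both terms of \eqref{eq:O2} are non-negative, and at least one is positive.
\item If $\beta=2$, then $F=\frac13(t+\frac1t)$, so $F''>0$.
\item If $\beta>2$, then \eqref{eq:O1} is strictly decreasing, because $(P+\beta t\chi)_u=P(\beta\chi-2t)+\beta^2tQ>0$.
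\end{enumerate}
In each case $F'$ is unimodal.

\emph{Step 3: $\epsilon R$ is unimodal.} If $d=0$, this follows from Theorem~\ref{thm:R} and evenness. Let $d\ne0$. It suffices to show that $\epsilon(\log R)''<0$ at every critical point $t$.

Put $s=\rho t+d$. Then $\rho(\log f'')'(s)=(\log f'')'(t)$, so $s$ and $t$ are non-zero and have the same sign. By symmetry, we take them positive. Thus $F(s)=\rho F(t)$ and
\[
\epsilon(\log R)''(t)=\frac{F'(t)-F'(s)}{F(t)^2}.
\]
From $\rho+|d|\le1$ we get $1\pm s\ge\rho(1\pm t)$, and hence
\begin{equation}\label{eq:pm}
\frac{F(s)}{1\pm s}\le\frac{F(t)}{1\pm t}.
\end{equation}
The plus sign and Step 1 give $s\ge t$, and $s\ne t$ because $\rho<1$. If $s$ does not exceed the mode of $F'$, then $F'(t)<F'(s)$, as required.

Otherwise $\beta\ne2$, so $\gamma\ne3$ and $F(1)=0$. The function $A(v)=-F(v)/(1-v)$ is then the average of $F'$ over $[v,1]$, and is unimodal by Lemma~\ref{lm:avg}. The minus sign in \eqref{eq:pm} says that $A(t)\le A(s)$. So $t$ lies to the left of the mode of $A$, and $A(t)-F'(t)=(1-t)A'(t)\ge0$. Since $F'$ is strictly decreasing on $[s,1)$,
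\[
F'(t)\le A(t)\le A(s)<F'(s).
\]

\emph{Step 4: the optimal mappings.} Let $T\in[-1,1]$ now be the signed posterior bias, with $\E T=\theta$ and $\E f(T)=x$. Repeat the proof of Lemma~\ref{lm:dual} on the convex set $\{f(\theta)\le x\le1\}$. It shows that an optimal $T$ is supported on the zeros of some $\psi=\epsilon g-\lambda f-\mu t-c$ with $\mu\in\mathbb R$, where $\psi\le0$ for the maximum and $\psi\ge0$ for the minimum.

By Step 3, $\psi$ is not constant on any interval, and $\psi''$ cannot take the signs $+,-,+$. So $\psi'$ cannot take the signs $-,+,-,+$ in this order. If $\psi\le0$, three zeros would produce these signs, so a binary $W$ attains the maximum. If $\psi\ge0$, two interior zeros would produce them, so a minimizer is supported on some $\{-1,t,1\}$.

In the latter case, the mass at $t$ is $w=\frac{1-x}{1-f(t)}$. The masses at $\pm1$ are $\frac12[(1\pm\theta)-w(1\pm t)]$, and these are non-negative exactly when $t\in\mathcal I$. Finally, $\E g(T)=\ell(\theta)-w(\ell(t)-g(t))$, which gives \eqref{eq:asym}. \qed

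\end{document}
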